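\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf A Short Proof of Asymptotic Normality\\ for Crammed Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jia, Imai and Li that the cram estimator of the value of a bandit algorithm's final policy is asymptotically normal. The main tool is an elementary inequality for sequences in $[0,1]$, which bounds the square of a weighted sum of policy updates by a quantity linear in their sizes. It yields a single second-moment estimate, and this estimate reduces the estimator, its variance, and its variance estimator to their analogues for the unweighted rewards. No martingale limit theorem is invoked. The proof also needs weaker assumptions. Normality holds without fourth moments, and the clipping exponent may be any $\eta<\min(\delta,1)$, where $\delta$ is the stability exponent, in place of $\eta\le\min\{1/2,\delta/(1+\delta)\}$. For $\delta<1$, this range cannot be enlarged.

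\bigskip
\noindent{\bf Key Words:} adaptive experiments, central limit theorem, cram method, on-policy evaluation
\end{abstract}

\section{Introduction}

A contextual bandit algorithm revises its decision rule as data arrive, and the rule it holds at the end of an experiment is often the one deployed. A confidence interval for the value of that rule is hard to obtain, because the observations available to evaluate it are the ones that produced it. \citet{JIL}, hereafter JIL, proposed the cram estimator for this problem. Their main result (their Theorem~2) is that, if the policies stabilize, the standardized estimation error is asymptotically normal. This holds even when the limiting policy, and hence the limiting variance, is random.

In this paper, we give a simpler proof of that theorem. The original argument splits the error into four terms and verifies four conditions, using six lemmas and the martingale Berry--Esseen bound of \citet{HB}. Our argument has three short steps.

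First, the error is the sum of two martingales. One consists of the centered observed rewards. The other is a correction governed by a weighted sum of past policy updates. The difficulty is that its variance involves the \emph{square} of this sum, whereas stability controls only the \emph{first} absolute moment of each update. We bridge the gap with the inequality
\begin{equation}\label{eq:key}
\Bigl(\sum_{s=2}^t w_s(p_s-p_{s-1})\Bigr)^2\ \le\ \sum_{s=2}^t w_s^2\,|p_s-p_{s-1}|,
\end{equation}
valid for probabilities $p_s$ and nonnegative, nondecreasing weights $w_s$. It holds because the jumps of a sequence of zeros and ones alternate in sign. The right side has no cross terms, so bounding the variance of the correction comes down to one harmonic sum.

Second, we compare standard deviations instead of expanding variances. By the triangle inequality, the same bound then shows that the correction has a negligible effect on the normalizing factor. Third, the remaining martingale has no inverse probability weights and its conditional variances converge, so one Taylor expansion proves its normality.

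Sections~\ref{sec:setup} and~\ref{sec:cram} recall the setting and the method. Section~\ref{sec:inference} states the results, which contain Theorems~1--3 and Corollaries~1--2 of JIL. The whole proof of the main theorem consists of Appendices~\ref{app:one} and~\ref{app:two} and the two lemmas proved in Appendix~\ref{app:lemmas}. We do not revisit Theorem~4 of JIL, a separate result that checks stability for particular linear bandit algorithms.

\subsection*{Related literature}

The closest work is JIL, whose proof is the only earlier one known to us. We keep three of their ideas: writing the error as a martingale, comparing each summand with the observed reward, and conditioning on a short initial part of the experiment. They also recognized that cancellation among policy updates is essential. They capture it by summation by parts, followed by separate $L_1$ and $L_2$ estimates of triple sums (their Lemmas~3--6). Inequality~\eqref{eq:key} replaces these four lemmas. The comparison of standard deviations replaces the term-by-term expansions behind their Lemma~2 and Theorem~3. We use none of their results.

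The tools themselves are classical. Inequalities for alternating sums of monotone terms have a long history \citep[e.g.,][]{Bellman,Olkin}, and passing from zero--one sequences to general ones through level sets is the usual coarea argument. We claim no priority for~\eqref{eq:key} itself. Our characteristic function calculation is the Lindeberg--L\'evy method for martingales \citep{Billingsley,Brown}. Martingale limits with random variance are treated in general by \citet{Eagleson} and \citet[Chapter~3]{HH}. Our Lemma~\ref{lem:clt} is an easy case of that theory, and we prove it directly.

Other work on inference from bandit data concerns different estimands. \citet{Hadad}, \citet{Zhan} and \citet{Bibaut} evaluate fixed arms or policies, and \citet{GX} estimate fixed parameters defined by moment equations. \citet{WBS} estimate the gain of the best policy in a class over a baseline. They allow any clipping exponent below one, and point out that the guarantees for cramming stop at one half. Our proof removes this restriction for sufficiently stable algorithms.

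\section{Problem formulation}\label{sec:setup}

There are $K$ arms. Round $t$ has a context $X_t$ with law $F$, potential rewards $R_t(1),\dots,R_t(K)$, an action $A_t$, and an observed reward $R_t=R_t(A_t)$. The history $H_t=\{X_s,A_s,R_s\}_{s\le t}$ determines a policy $\hat\pi_t$, so that $\hat\pi_t(x,\cdot)$ is a probability vector for each $x$. We write $\E_t$ and $\V_t$ for expectation and variance given $H_t$. The sampling model is that of JIL.

\begin{assumption}[Stationary bandit]\label{a:iid}
The vectors $(X_t,R_t(1),\dots,R_t(K))$ are i.i.d., and the $t$th is independent of $H_{t-1}$. Given this vector and $H_{t-1}$, the action $A_t$ is drawn from $\hat\pi_{t-1}(X_t,\cdot)$.
\end{assumption}

Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the mean and variance of $R_t(a)$ given $X_t=x$. For a bounded function $g(x,a)$, which need not be a policy, put
\[
V(g)=\sum_{a=1}^K\int g(x,a)\mu_a(x)\,dF(x),\qquad
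\|g\|^2=\sum_{a=1}^K\int g(x,a)^2\,dF(x).
\]
After $T\ge2$ rounds, the targets are the random values $V(\hat\pi_{T-1})$ and $V(\hat\pi_T)$. Throughout, $n=T-1$, and $C$ denotes a finite constant that may change between occurrences but does not depend on $T$ or any time index.

\section{The cram method}\label{sec:cram}

Denote the policy updates by $D_1=\hat\pi_1$ and $D_t=\hat\pi_t-\hat\pi_{t-1}$ for $t\ge2$. Since $V$ is linear,
\begin{equation}\label{eq:tel}
V(\hat\pi_{T-1})=\sum_{t=1}^{n}V(D_t).
\end{equation}
The update $D_t$ is known at the end of round $t$, so rounds $t+1,\dots,T$ can serve as its test sample. Cramming estimates each term of~\eqref{eq:tel} on its own test sample and adds the results.

\section{Inference for the crammed estimator}\label{sec:inference}

\subsection{The estimator}

The inverse probability weighted score of $g$ in round $j$ is
\[
I_j(g)=\frac{g(X_j,A_j)}{\hat\pi_{j-1}(X_j,A_j)}\,R_j .
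\]
It is linear in $g$, and $I_j(\hat\pi_{j-1})=R_j$.

\begin{definition}[Crammed estimator of JIL]
\[
\widehat V(\hat\pi_{T-1})=\sum_{t=1}^{n}\frac1{T-t}\sum_{j=t+1}^T I_j(D_t).
\]
\end{definition}

Collecting terms by round gives
\[
\widehat V(\hat\pi_{T-1})=\sum_{j=2}^T\widehat\Gamma_j(T),\qquad
\widehat\Gamma_j(T)=I_j(\tilde\pi_j),\qquad
\tilde\pi_j=\sum_{t=1}^{j-1}\frac{D_t}{T-t}.
\]
Because $n/(T-s)=1+(s-1)/(T-s)$, we have
\begin{equation}\label{eq:b}
n\tilde\pi_j=\hat\pi_{j-1}+b_{j-1},\qquad\text{where}\quad
b_t=\sum_{s=2}^t w_sD_s,\quad w_s=\frac{s-1}{T-s}.
\end{equation}
The weights $w_s$ increase with $s$, so~\eqref{eq:key} applies to $b_t$. We suppress the dependence of $\tilde\pi_j$, $b_t$ and $w_s$ on $T$.

\subsection{Assumptions on the algorithm}

\begin{assumption}[Stability]\label{a:stab}
Let $Q_t=\max_a\int|D_t(x,a)|\,dF(x)$. For some $\delta>0$, $\E Q_t=O(t^{-1-\delta})$.
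\end{assumption}

\begin{assumption}[Clipping]\label{a:clip}
For some $c>0$ and $0\le\eta<\min(\delta,1)$, we have $\hat\pi_t(x,a)\ge ct^{-\eta}$ for all $t\ge1$, $x$ and $a$.
\end{assumption}

JIL assume $t^{1+\delta}\E Q_t\to0$, which implies Assumption~\ref{a:stab} whether it is imposed for one $\delta>0$ or for all. They also assume $\eta\le\min\{1/2,\delta/(1+\delta)\}$. This range, including its endpoint, lies within that of Assumption~\ref{a:clip}. Decreasing $\delta$ preserves Assumption~\ref{a:stab}, so in the proofs we take $\eta<\delta<1$.

\subsection{Consistency and asymptotic normality}

The conditions on rewards are those of JIL, but the second is needed only for variance estimation.

\begin{assumption}[Conditional moments]\label{a:mom}
There are positive finite constants such that $|\mu_a(x)|\le\mu_U$ and $\sigma_L^2\le\sigma_a^2(x)\le\sigma_U^2$ for all $x$ and $a$.
\end{assumption}

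\begin{assumption}[Fourth moments]\label{a:four}
$\E[R_t(a)^4]<\infty$ for every $a$.
\end{assumption}

\begin{theorem}[Consistency]\label{thm:one}
Under Assumptions~\ref{a:iid}--\ref{a:mom}, the error $\widehat V(\hat\pi_{T-1})-V(\hat\pi_{T-1})$ has mean zero and second moment $O(1/T)$. In particular, it tends to zero in probability.
\end{theorem}

See Appendix~\ref{app:one} for the proof. The next statement is the main theorem.

\begin{theorem}[Asymptotic normality]\label{thm:two}
Let $v_T^2=(T-1)\sum_{j=2}^T\V_{j-1}\bigl(\widehat\Gamma_j(T)\bigr)$. Under Assumptions~\ref{a:iid}--\ref{a:mom}, as $T\to\infty$,
\[
\sqrt{T-1}\;\frac{\widehat V(\hat\pi_{T-1})-V(\hat\pi_{T-1})}{v_T}\ \xrightarrow{d}\ \cN(0,1).
\]
\end{theorem}

See Appendix~\ref{app:two} for the proof. It also identifies the limit of $v_T^2$ as the possibly random quantity $\lim_t\V_t(R_{t+1})$. We turn next to estimating $v_T$.

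\begin{definition}[Crammed variance estimator of JIL]
Let $\hat v_{Tj}^2$ be the empirical variance, with divisor $T-j+1$, of the numbers $I_k(\tilde\pi_j)$, $k=j,\dots,T$. Set $\hat v_T^2=(T-1)\sum_{j=2}^T\hat v_{Tj}^2$.
\end{definition}

\begin{theorem}[Variance estimation]\label{thm:three}
Under Assumptions~\ref{a:iid}--\ref{a:four}, $\E|\hat v_T^2-v_T^2|\to0$.
\end{theorem}

\begin{corollary}[Confidence intervals and the final policy]\label{cor:ci}
Under Assumptions~\ref{a:iid}--\ref{a:four}, $(T-1)\E|V(\hat\pi_T)-V(\hat\pi_{T-1})|\to0$. For either $\theta_T=V(\hat\pi_{T-1})$ or $\theta_T=V(\hat\pi_T)$,
\[
\widehat V(\hat\pi_{T-1})-\theta_T\xrightarrow{p}0,\qquad
\sqrt{T-1}\;\frac{\widehat V(\hat\pi_{T-1})-\theta_T}{\hat v_T}\ \xrightarrow{d}\ \cN(0,1).
\]
\end{corollary}

These are proved in Appendices~\ref{app:three} and~\ref{app:cor}. Our last result, which is not used elsewhere, shows that the short argument reaches the exact clipping threshold when $\delta<1$.

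\begin{proposition}[Sharpness]\label{prop:sharp}
For every $\delta\in(0,1)$, there is a bandit satisfying Assumptions~\ref{a:iid}, \ref{a:stab}, \ref{a:mom} and~\ref{a:four}, with $\hat\pi_t\ge t^{-\delta}/2$, for which the conclusion of Theorem~\ref{thm:two} fails.
\end{proposition}

The example is in Appendix~\ref{app:sharp}.

\section{Concluding remarks}

The proof explains what the inverse probability weights do in cramming. They move the center of the average reward from the average value of the past policies to the value of the last one. Their own fluctuations are negligible, and inequality~\eqref{eq:key} is what shows this. It would be interesting to know whether smoother policy updates, or a different normalization, permit valid inference when $\eta\ge\delta$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

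\begin{center}
\LARGE\bf Supplementary Appendix
\end{center}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

We use inequality~\eqref{eq:key} in the following form, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:key}
If $p_1,\dots,p_t\in[0,1]$ and $0\le w_2\le\dots\le w_t$, then
\[
\Bigl(\sum_{s=2}^t w_s(p_s-p_{s-1})\Bigr)^2\le\sum_{s=2}^t w_s^2\,|p_s-p_{s-1}|.
\]
\end{lemma}

\paragraph{Decomposition.}
Let $2\le j\le T$, and let $g$ be bounded and determined by $H_{j-1}$. Averaging over round $j$ and using Assumptions~\ref{a:clip} and~\ref{a:mom} gives
\begin{equation}\label{eq:ipw}
\E_{j-1}I_j(g)=V(g),\qquad
\E_{j-1}[I_j(g)^2]=\sum_a\int\frac{(\mu_a^2+\sigma_a^2)\,g(\cdot,a)^2}{\hat\pi_{j-1}(\cdot,a)}\,dF\le CT^\eta\|g\|^2 .
\end{equation}
Each $D_t$ occurs in $T-t$ of the functions $\tilde\pi_j$, with coefficient $1/(T-t)$. Hence $\sum_{j=2}^T\E_{j-1}\widehat\Gamma_j(T)=V(\hat\pi_{T-1})$ by~\eqref{eq:tel}. By~\eqref{eq:b},
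\[
n\widehat\Gamma_j(T)=R_j+U_j,\qquad\text{where } U_j=I_j(b_{j-1}).
\]
Writing $\xi_j=R_j-\E_{j-1}R_j$, we obtain
\begin{equation}\label{eq:dec}
\sqrt n\,\bigl\{\widehat V(\hat\pi_{T-1})-V(\hat\pi_{T-1})\bigr\}
=\frac1{\sqrt n}\sum_{j=2}^T\xi_j+\frac1{\sqrt n}\sum_{j=2}^T(U_j-\E_{j-1}U_j).
\end{equation}

\paragraph{The second-moment estimate.}
Apply Lemma~\ref{lem:key} to $p_s=\hat\pi_s(x,a)$, integrate over $x$ and sum over $a$. This gives $\|b_t\|^2\le K\sum_{s=2}^tw_s^2Q_s$. Since $(s-1)^2\E Q_s\le Cn^{1-\delta}$ for $s\le n$,
\begin{equation}\label{eq:energy}
\frac1n\sum_{t=1}^n\E\|b_t\|^2
\le\frac Kn\sum_{s=2}^n(T-s)\,w_s^2\,\E Q_s
=\frac Kn\sum_{s=2}^n\frac{(s-1)^2\,\E Q_s}{T-s}
\le CT^{-\delta}\log T .
\end{equation}
By~\eqref{eq:ipw}, therefore,
\begin{equation}\label{eq:rho}
\rho_T:=\frac1n\sum_{j=2}^T\E U_j^2\le CT^{\eta-\delta}\log T,
\end{equation}
and $\rho_T\to0$ because $\eta<\delta$.

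Both sums in~\eqref{eq:dec} consist of martingale differences, which are centered and orthogonal. So the first term has second moment at most $\mu_U^2+\sigma_U^2$, and the second has second moment at most $\rho_T$. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

For $r=1,2$, let
\[
M_{r,t}=\E_t[R_{t+1}^r]=\sum_a\int\E[R_1(a)^r\mid X_1=x]\,\hat\pi_t(x,a)\,dF(x).
\]
These variables are uniformly bounded, and $|M_{r,t}-M_{r,t-1}|\le CQ_t$. Since $\sum_t\E Q_t<\infty$, they converge almost surely to limits $M_r$. Hence $\tau_t:=\V_t(R_{t+1})^{1/2}$ converges almost surely to $\tau:=(M_2-M_1^2)^{1/2}$. By boundedness, all these limits also hold in $L_2$. Conditioning further on $(X_{t+1},A_{t+1})$ shows that $\tau_t\ge\sigma_L$, and so $\tau\ge\sigma_L$. The first term of~\eqref{eq:dec} is handled by the next lemma, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:clt}
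Under Assumptions~\ref{a:iid}, \ref{a:stab} and~\ref{a:mom}, $(\tau\sqrt n)^{-1}\sum_{j=2}^T\xi_j\xrightarrow{d}\cN(0,1)$.
\end{lemma}

The second term of~\eqref{eq:dec} tends to zero in $L_2$. By Slutsky's theorem, it remains to show that $v_T\to\tau$ in probability.

Put $d_j=\V_{j-1}(R_j+U_j)^{1/2}$, so that $v_T^2=n^{-1}\sum_{j=2}^Td_j^2$. Standard deviation satisfies the triangle inequality, so $(d_j-\tau_{j-1})^2\le\E_{j-1}U_j^2$. The triangle inequality in $\mathbb R^n$ now gives
\begin{equation}\label{eq:v}
\E(v_T-\tau)^2\le\frac1n\sum_{j=2}^T\E(d_j-\tau)^2
\le2\rho_T+\frac2n\sum_{t=1}^n\E(\tau_t-\tau)^2\longrightarrow0 .
\end{equation}
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

By~\eqref{eq:v} and the Cauchy--Schwarz inequality, it suffices to show that $\hat v_T\to\tau$ in $L_2$. We repeat the argument for~\eqref{eq:v} with empirical standard deviations. For $j\le k\le T$, identity~\eqref{eq:b} gives
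\[
nI_k(\tilde\pi_j)=R_k+U_{jk},\qquad U_{jk}=I_k(b_{j-1}+\hat\pi_{j-1}-\hat\pi_{k-1}).
\]
Let $\hat\tau_j$ be the empirical standard deviation of $R_j,\dots,R_T$. Then $(n\hat v_{Tj}-\hat\tau_j)^2$ is at most the average of $U_{jk}^2$ over $k$. Since $\hat v_T^2=n^{-1}\sum_j(n\hat v_{Tj})^2$,
\begin{equation}\label{eq:vhat}
\E(\hat v_T-\tau)^2\le\frac2n\sum_{j=2}^T\max_{j\le k\le T}\E U_{jk}^2+\frac2n\sum_{j=2}^T\E(\hat\tau_j-\tau)^2 .
\end{equation}

\paragraph{The first term.}
As $|\hat\pi_{j-1}-\hat\pi_{k-1}|\le1$, we have $\E\|\hat\pi_{j-1}-\hat\pi_{k-1}\|^2\le K\sum_{s\ge j}\E Q_s\le Cj^{-\delta}$. By~\eqref{eq:ipw}, $\E U_{jk}^2\le CT^\eta(\E\|b_{j-1}\|^2+j^{-\delta})$. By~\eqref{eq:energy}, the first term of~\eqref{eq:vhat} is then $O(T^{\eta-\delta}\log T)$.

\paragraph{The second term.}
For $r=1,2$, let $e_{r,j}=(T-j+1)^{-1}\sum_{k=j}^TR_k^r-M_r$. The martingale differences $R_k^r-M_{r,k-1}$ have bounded second moments, because $\E R_k^4\le\sum_a\E[R_k(a)^4]\le C$. Thus
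\[
\E e_{r,j}^2\le\frac C{T-j+1}+2\sup_{t\ge j-1}\E(M_{r,t}-M_r)^2,
\]
and so $n^{-1}\sum_j\E e_{r,j}^2\to0$. By Cauchy--Schwarz, $n^{-1}\sum_j\E|e_{r,j}|\to0$ as well. Finally,
\[
(\hat\tau_j-\tau)^2\le|\hat\tau_j^2-\tau^2|\le|e_{2,j}|+2\mu_U|e_{1,j}|+e_{1,j}^2,
\]
so the second term of~\eqref{eq:vhat} tends to zero. \qed

\section{Proof of Corollary~\ref{cor:ci}}\label{app:cor}

We have $n\E|V(D_T)|\le nK\mu_U\E Q_T=O(T^{-\delta})$. Both $v_T$ and $\hat v_T$ converge in probability to $\tau\ge\sigma_L$, so $\hat v_T>0$ with probability tending to one and $v_T/\hat v_T\xrightarrow{p}1$. Apply Theorems~\ref{thm:one} and~\ref{thm:two} and Slutsky's theorem. \qed

\section{Proofs of the lemmas}\label{app:lemmas}

\subsection{Lemma~\ref{lem:key}}

Suppose first that every $p_s$ is $0$ or $1$. The nonzero increments then alternate between $+1$ and $-1$. An alternating sum of nonnegative, nondecreasing numbers is at most the last of them in absolute value. So the left side is at most a single term of the right side.

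In general, apply this case to $\chi_s(u)=\mathbf 1\{u<p_s\}$ and integrate over $u\in[0,1]$. Since
\[
\int_0^1(\chi_s-\chi_{s-1})\,du=p_s-p_{s-1},\qquad
\int_0^1|\chi_s-\chi_{s-1}|\,du=|p_s-p_{s-1}|,
\]
the claim follows from $(\int_0^1f\,du)^2\le\int_0^1f^2\,du$. \qed

\subsection{Lemma~\ref{lem:clt}}

Let $m=\lfloor\sqrt n\rfloor$ and $S_k=\sum_{j=m+1}^k\xi_j$. The omitted sum $\sum_{j=2}^m\xi_j$ has variance $O(m)=o(n)$, and $\tau_m/\tau\to1$ almost surely. It therefore suffices to show that $S_T/(\tau_m\sqrt n)\xrightarrow{d}\cN(0,1)$.

Fix $u\in\mathbb R$, and put $\lambda=u/(\tau_m\sqrt n)$ and $\phi_k=\E e^{\ii\lambda S_k}$. We have $|\lambda\xi_k|\le B_k/\sqrt n$, where the variables $B_k=|u|\bigl(\mu_U+\sum_a|R_k(a)|\bigr)/\sigma_L$ are identically distributed and square integrable. For $k>m$, the history $H_{k-1}$ determines $\lambda$ and $S_{k-1}$, while $\E_{k-1}\xi_k=0$ and $\E_{k-1}\xi_k^2=\tau_{k-1}^2$. Condition on $H_{k-1}$ and apply Taylor's bound $|e^{\ii y}-1-\ii y+y^2/2|\le y^2\min(1,|y|)$ with $y=\lambda\xi_k$. This yields
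\[
\Bigl|\phi_k-\Bigl(1-\frac{u^2}{2n}\Bigr)\phi_{k-1}\Bigr|\le\frac{\varepsilon_T}n,\qquad
\varepsilon_T=\frac{u^2}2\sup_{t\ge m}\E\Bigl|\frac{\tau_t^2}{\tau_m^2}-1\Bigr|
+\E\Bigl[B_1^2\min\Bigl(1,\frac{B_1}{\sqrt n}\Bigr)\Bigr].
\]
The first term of $\varepsilon_T$ tends to zero because $\tau_t^2$ converges in $L_1$ and $\tau_m\ge\sigma_L$. The second does so by dominated convergence. For $n\ge u^2$, iterating from $\phi_m=1$ gives
\[
\Bigl|\phi_T-\Bigl(1-\frac{u^2}{2n}\Bigr)^{T-m}\Bigr|\le\varepsilon_T .
\]
Hence $\phi_T\to e^{-u^2/2}$, and L\'evy's continuity theorem completes the proof. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Take two arms, contexts uniform on $(0,1)$, and standard normal potential rewards independent of the context. Use the deterministic policies
\[
\hat\pi_t(x,1)=\begin{cases}1/2,&x\le t^{-\delta},\\ t^{-\delta}/2,&x>t^{-\delta}.\end{cases}
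\]
For $s\ge2$, let $J_s=(s^{-\delta},(s-1)^{-\delta}]$. Then $Q_s\le|J_s|\asymp s^{-1-\delta}$, so the stated assumptions hold. All policy values are zero, and the variables $Y_j=R_j+U_j$ are independent and centered. The statistic in Theorem~\ref{thm:two} is $Z_T=\sum_jY_j/(v_T\sqrt n)$, where $v_T^2=n^{-1}\sum_j\E Y_j^2$ is deterministic. The derivation of the inequality in~\eqref{eq:rho} remains valid at $\eta=\delta$, so $v_T^2\le C\log T$.

We show that events of vanishing total probability carry a fixed fraction of this variance. Let $\ell=\lfloor\sqrt T\rfloor$, and let $\mathcal E_j$ be the event that $X_j\in J_s$ for some $s$ with $T-\ell\le s<j$. Then $\sum_{j=2}^T\mathbb P(\mathcal E_j)\le C\ell^2T^{-1-\delta}\to0$. So, with probability tending to one, $Z_T$ equals
\[
Z_T'=\frac1{v_T\sqrt n}\sum_{j=2}^TY_j\mathbf 1(\mathcal E_j^c).
\]

Let $T$ be large, $T-\ell\le s<j\le T$ and $x\in J_s$. The sequence $\hat\pi_t(x,1)$ is nonincreasing in $t$ and drops by at least $1/4$ at time $s$. Since $w_s\ge4$, it follows that $|(\hat\pi_{j-1}+b_{j-1})(x,1)|\ge w_s/8$. Also $\hat\pi_{j-1}(x,1)\le s^{-\delta}$. Keeping only the contribution of arm $1$, we get, for some $c'>0$,
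\[
\frac1n\sum_{j=2}^T\E[Y_j^2\mathbf 1(\mathcal E_j)]
\ge\frac1{64n}\sum_{s=T-\ell}^{T-1}(T-s)\,|J_s|\,s^\delta w_s^2
\ge c'\sum_{k=1}^{\ell}\frac1k\ge\frac{c'}2\log T .
\]
The summands of $Z_T'$ are still independent and centered, so $\limsup_T\E[(Z_T')^2]<1$. If $Z_T$ converged in distribution to $\cN(0,1)$, then so would $Z_T'$, and Fatou's lemma would give $\liminf_T\E[(Z_T')^2]\ge1$. This is a contradiction. \qed

\end{document}
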